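# The Exact Worst-Case Benefit of Local Search over Blind Search on Bit Strings with Bounded Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations local search saves over blind search in reaching a target cost. We use two facts about the cost function: its cost probabilities (density of states), and a bound on its drift, which is Grover's equation for elementary landscapes weakened to an inequality. Nothing is assumed about local optima or basins.

On $n$-bit strings, with drift of fixed order and a mild bound on the cost range, we give an explicit exponent $E$ such that a rank-weighted Metropolis search with restarts takes at most $e^{nE+o(n)}$ expected steps. This exponent is exact in the worst case. For every such landscape there is another, with the same drift bound and nearly the same cost probabilities down to the target, on which every black-box algorithm needs $e^{nE-o(n)}$ evaluations.

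An upper bound of the same form holds for every neighbourhood with a logarithmic Sobolev inequality. In particular, on homogeneous quadratic landscapes whose cost probabilities have a normal tail down to the target, local search needs at most the fourth root of the number of blind search steps, up to lower-order factors.

## 1 Introduction

### 1.1 Local search and blind search

Blind search evaluates independent uniform points until it meets one of cost at most $t$. Write $blind(t)$ for its expected number of steps. Wallace (2024) asks for minimal conditions under which local search does better. He proposes two: neighbours should have similar costs, and cost probabilities should thin out towards the optimum.

His results about a whole descent are obtained in a model where each neighbour's cost is a fresh draw from the average over the current cost level. An actual search does not visit typical points of a level. Its history may lead it into traps that the averages do not reveal. So it remains to decide whether conditions of this kind give a benefit on actual landscapes, and how large that benefit is.

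We answer both questions with a pointwise locality condition, *bounded drift*. As an example, let $f$ be a homogeneous multilinear polynomial of fixed degree $d$ on $\{-1,1\}^n$, and let $t<0$ be its minimum or a fixed fraction of it. Put

$$J(u)=\tfrac{1+u}{2}\ln(1+u)+\tfrac{1-u}{2}\ln(1-u),$$

and define $a\in[0,1]$ by $blind(t)=e^{nJ(a)}$. We show that local search reaches $t$ in at most $e^{nE+o(n)}$ expected steps, where

$$E=\sup_{0\le r\le1}\Big[J(ra)-\tfrac1n\ln blind(r^dt)\Big].$$

The formula comes from a random walk *away* from the target. By the time the walk has correlation $r$ with its starting point, it has spread over at least a fraction $e^{-nJ(ra)}$ of the space. With non-negligible probability its cost is still about $r^dt$ or better. The bracket compares this region, from which there are routes back to the target, with the whole cost level. The search pays only for the worst level.

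The same formula holds under bounded drift (Theorem 9). No black-box algorithm can guarantee a smaller exponent from this information (Theorem 10).

### 1.2 Structure of the paper

Section 2 discusses earlier work. Section 3 defines bounded drift and the search. Section 4 bounds its expected number of steps for general neighbourhoods. Section 5 determines the exact exponent on bit strings. Section 6 treats satisfiability and travelling salesman problems, and Section 7 concludes. The lemmas are proven in the appendix.

## 2 Related Work

### 2.1 Cost probabilities

Without assumptions on the cost function, no algorithm improves on sampling without replacement (Wolpert and Macready, 1997). Wallace and Aleti (2020) and Wallace (2024) escape this by combining locality with the shape of the cost probabilities. White (1984) observed that this shape is often close to normal.

Hesselbo and Stinchcombe (1995) proposed giving each point a weight inversely proportional to its rank. They noted that the total weight is logarithmic, and tested the resulting Metropolis chain as an optimiser. We use their weights and add a restart rule. Our contribution is the bound on the search time and the proof that it is optimal.

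### 2.2 Locality

Grover (1992) showed that, for several classical problems, the mean cost of the neighbours is an affine function of the current cost. Such landscapes are called elementary (Stadler, 1996). The classical consequence is that local minima are no worse than average, which says little about the time needed to reach a rare target.

Conditions of this type also underlie the quantum algorithms of Dalzell et al. (2023) and Ozgul and Chakrabarti (2026). The latter use our drift inequality, under the name pseudo-Lipschitz, together with a logarithmic Sobolev inequality.

The closest classical result is that of Le Gall and Tamaki (2026). They sample blindly until one threshold is met, and then search exhaustively around the sample. Their analysis adds noise to an optimum and shows an exponential saving over $2^n$. We also add noise to the target, but use all thresholds together and measure the saving against $blind(t)$. Section 6.2 compares the exponents.

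### 2.3 Local descent and uphill moves

Guarantees for simulated annealing (Hajek, 1988) and for "go with the winners" (Aldous and Vazirani, 1994) depend on global quantities, such as the depths of local optima or the imbalance of a tree of basins. Our bounds involve no such quantity.

The upper bounds use the random path method for electrical networks (Lyons and Peres, 2016). Comparing the entropy near a good solution with that of a whole level is familiar from spin glass theory (Franz and Parisi, 1995).

## 3 Properties needed for local search to be beneficial

### 3.1 Definitions

- $S$ is a finite search space with uniform distribution $\pi$. The cost $f:S\to\mathbb R$ is to be minimised, and has mean $\bar f$.
- The *neighbourhood* is a symmetric stochastic matrix $P$. Thus $Pg(x)=\sum_yP(x,y)g(y)$ is the mean of $g$ over the neighbours of $x$.
- $F(k)=\pi(f\le k)$ and $blind(k)=1/F(k)$.
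- The *target set* $A=\{f\le t\}$ is nonempty, and $L=\ln blind(t)$.
- $\alpha>0$ is a number such that every $\varphi:S\to\mathbb R$ satisfies the logarithmic Sobolev inequality

$$\alpha\,\mathbb E_\pi\Big[\varphi^2\ln\frac{\varphi^2}{\mathbb E_\pi\varphi^2}\Big]\le\frac12\sum_{x,y}\pi(x)P(x,y)(\varphi(x)-\varphi(y))^2. \tag{1}$$

Every connected neighbourhood has such an $\alpha$, and it does not depend on $f$. By *bit strings* we mean $S=\{-1,1\}^n$, where $P$ flips one uniformly chosen bit. There we take $\alpha=1/n$ (Gross, 1975).

### 3.2 Bounded drift

**Definition 1.** Let $d\ge1$. A landscape with target $t$ has *bounded drift of order $d$* if there is a nonincreasing function $\psi\ge0$ such that the *gain* $g=\psi\circ f$ satisfies

$$\{g\ge1\}=A\qquad\text{and}\qquad Pg\ge(1-2\alpha d)\,g .$$

Its *height* is $R=\max g$. For $0\le r\le1$, let $k_r$ be the largest cost of a point with gain at least $r^d$, so that $\{f\le k_r\}=\{g\ge r^d\}$.

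The condition says that a random move loses, on average, only a small fraction of the gain. Individual moves may lose all of it, and no point is required to have an improving neighbour. There are three main examples.

1. **Elementary landscapes.** If $Pf=f+\lambda(\bar f-f)$ and $t<\bar f$, take $g=(\bar f-f)_+/(\bar f-t)$. The order is $\max(1,\lambda/(2\alpha))$. On bit strings a homogeneous polynomial of degree $d$ has order $d$. Weighted MAX-CUT has order 2.
2. **Weighted constraint satisfaction on bit strings.** Suppose the weights are nonnegative and each constraint involves at most $2d$ variables. A flip touches a given constraint with probability at most $2d/n$. So the satisfied weight, divided by its target value, is a gain of order $d$.
3. **Lipschitz costs on bit strings.** If neighbours differ in cost by at most $b$, then $g=\exp(2(t-f)/(bn))$ is a gain of order 1.

In each example the height is 1 when the target is the optimum.

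### 3.3 Rank search

An *estimate* is a nondecreasing function $W$ of the cost with $F\le W\le1$. Unless we say otherwise, $W=F$.

**Definition 2 (Rank search).** Start at a uniform point. While the current point $x$ is outside $A$, toss a fair coin.

- On heads, draw $y$ from $P(x,\cdot)$ and move there with probability $\min\{1,W(f(x))/W(f(y))\}$.
- On tails, restart at a uniform point with probability $W(f(x))$.

The initial draw and each toss count as one step, so a step evaluates at most one point. We write $rank(t)$ for the expected number of steps.

## 4 Expected number of steps

### 4.1 Definitions and lemmas

A *run* begins at a uniform point and ends at the next restart or on reaching $A$. Let $q$ be the probability that a run reaches $A$, and let $\varphi(x)$ be this probability when the run begins at $x$. Put

$$w(x)=1/W(f(x)),\qquad c(x,y)=\pi(x)P(x,y)\min\{w(x),w(y)\}.$$

The first lemma holds on every landscape. It rests on the fact that runs are short on average, however many traps there are.

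**Lemma 1 (Runs).** We have $rank(t)\le(1+2L)/q$, and

$$q=\frac12\sum_{x,y}c(x,y)(\varphi(x)-\varphi(y))^2+\sum_x\pi(x)\varphi(x)^2. \tag{2}$$

To bound $q$ we use the *escape walk* $(X_s)_{s\ge0}$. It starts uniformly in $A$ and makes moves of $P$ at the times of a rate-one Poisson process, ignoring costs. Write

$$h_s(x)=\Pr(X_s=x)/\pi(x),\qquad \rho_s=e^{-2\alpha s}.$$

**Lemma 2 (Slow loss of gain).** Assume bounded drift of order $d$ and height $R$. Let $0<\varepsilon<1$ and $N>0$. With probability at least $\gamma=\varepsilon\rho_N^d/R$,

$$g(X_s)\ge(1-\varepsilon)\rho_s^d\quad\text{for all }s\le N .$$

The next lemma turns routes out of the target into a bound on the time to find it.

**Lemma 3 (Reversal).** In the setting of Lemma 2, let $N$ be an integer. Put $\sigma_j=(1-\varepsilon)\rho_{j+1}$ for $0\le j<N$, and $\sigma_N=0$. Assume that numbers $K_0,\dots,K_N$ satisfy

$$\Pr\big(h_j(X_j)>K_j\big)\le\frac{\gamma}{2(N+1)} .$$

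Then, for any estimate $W$,

$$rank(t)\le\frac{8(1+2L)(N+1)^2}{\gamma^2}\,\max_{0\le j\le N}K_jW(k_{\sigma_j}).$$

The numbers $K_j$ can be obtained from the neighbourhood and the size of $A$ alone.

**Lemma 4 (Spreading).** If $L>0$, $s\ge0$ and $0<\delta<1$, then

$$\Pr\Big(\ln h_s(X_s)>\rho_s^2L+2\sqrt{L\ln(1/\delta)}\Big)\le\delta .$$

### 4.2 Proofs that rank search is beneficial

**Theorem 5 (General neighbourhoods).** Assume bounded drift of order $d$ and height $R$, and $L\ge2$. Put $\Lambda=\ln(R/\alpha)+d\ln L$. Then, with an absolute implied constant,

$$\ln rank(t)\le\sup_{0\le r\le1}\big[r^2L-\ln blind(k_r)\big]+O\big(\sqrt{L\Lambda}+\Lambda\big).$$

*Proof.* Applying (1) to the indicator of $A$ gives $\alpha L\le1$. Take

$$\varepsilon=1/L,\qquad N=\lceil(\ln L)/(4\alpha)\rceil,\qquad\delta=\gamma/(2(N+1)).$$

Then $\rho_N^2L\le1$. Both $\ln(1/\delta)$ and the logarithm of the prefactor in Lemma 3 are $O(\Lambda)$.

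By Lemma 4 we may use $\ln K_j=\rho_j^2L+2\sqrt{L\ln(1/\delta)}$. For $j<N$ we have $(\rho_j^2-\sigma_j^2)L\le(2\varepsilon+4\alpha)L\le6$, and for $j=N$ this quantity is at most 1. Lemma 3 gives the result. ∎

For fixed $d$, the error term is $o(L)$ whenever $R$ and $1/\alpha$ are polynomial in the problem size and $blind(t)$ is superpolynomial.

**Corollary 6.** Under the assumptions of Theorem 5, the following hold up to a factor $e^{O(\sqrt{L\Lambda}+\Lambda)}$.

(a) For every $r\in[0,1]$,

$$rank(t)\le\frac{blind(t)}{\min\{blind(k_r),\ blind(t)^{1-r^2}\}} .$$

(b) Suppose $d>1$ and $\ln blind(k_r)\ge(r^{2d}-\varepsilon)L$ for all $r\in[0,1]$. Then

$$rank(t)\le blind(t)^{c_d+\varepsilon},\qquad c_d=(1-1/d)\,d^{-1/(d-1)} .$$

*Proof.* For (a), split the supremum at $r$. Below $r$ the bracket is at most $r^2L$, and above $r$ it is at most $L-\ln blind(k_r)$. For (b), the maximum of $r^2-r^{2d}$ on $[0,1]$ is $c_d$. ∎

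On an elementary landscape, the hypothesis of (b) holds if $-\ln F(k)$ is proportional to $(\bar f-k)^2$ between the mean and the target, up to an error small compared with $L$. This is the normal tail. Since $c_2=1/4$, order 2 gives the fourth root law.

## 5 The exact exponent on bit strings

In this section $d\ge1$ is fixed. A *landscape of order $d$* means a landscape on $n$-bit strings, with a target, having bounded drift of order $d$ and height at most $n$.

### 5.1 Definitions and lemmas

The function $J$ is a continuous, convex, increasing bijection from $[0,1]$ to $[0,\ln2]$, with $J'=\operatorname{artanh}$. Its power series shows that $J(ru)\le r^2J(u)$ for $0\le r\le1$.

**Definition 3.** A *profile* is a nondecreasing function $I:[0,1]\to[0,\ln2]$ with $I(0)=0$. The profile of a landscape is $I(r)=\frac1n\ln blind(k_r)$. Put $a(r)=J^{-1}(I(r))$ and $a=a(1)$. The *exponent* of $I$ is

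$$E(I)=\sup_{0\le r\le1}\,[J(ra)-I(r)].$$

Blind search takes $e^{nI(1)}$ expected steps, and $0\le E(I)\le I(1)$.

Two profiles are *$\eta$-close* if $|I(1)-I'(1)|\le\eta$ and, for $0\le r\le1-\eta$,

$$I(r)\le I'(r+\eta)+\eta,\qquad I'(r)\le I(r+\eta)+\eta .$$

The difference between their exponents then tends to zero with $\eta$, uniformly over profiles. To see this, shift $r$ by $\eta$ in the supremum and use the uniform continuity of $J$ and $J^{-1}$.

The next lemma sharpens Lemma 4. It is an image-size estimate in the manner of Ahlswede, Gács and Körner (1976).

**Lemma 7 (Spreading on bit strings).** For each $\xi>0$ there is $c>0$ such that, for every $n$, every set $A$ with $\pi(A)=e^{-nJ(a)}$ and every $s\ge0$,

$$\Pr\big(\ln h_s(X_s)>n(J(\rho_sa)+\xi)\big)\le2e^{-cn}.$$

Bounded drift restricts the profiles that can occur. Call $I$ *$\xi$-admissible* if

$$I(r)\le J\big(a(r')\,r/r'\big)+\xi\qquad\text{whenever }\xi\le r\le r'\le1 .$$

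**Lemma 8 (Admissibility).** For $\xi>0$ and $n\ge n_0(d,\xi)$, the profile of every landscape of order $d$ is $\xi$-admissible.

### 5.2 Rank search attains the exponent

**Theorem 9.** Let $\eta>0$ and $n\ge n_0(d,\eta)$. On every landscape of order $d$ with profile $I$,

$$rank(t)\le e^{n(E(I)+\eta)} .$$

The same bound is met by interleaving a constant number of searches of the form in Definition 2, chosen from $\psi$, $d$ and $\eta$ without knowledge of the cost probabilities.

*Proof.* Let $\xi=\eta/6$. Choose $\varepsilon\in(0,1)$ so that $J$ varies by at most $\xi$ on intervals of length $2\varepsilon$. Take $N=\lceil\frac n2\ln(1/\varepsilon)\rceil$. Then $N=O(n)$ and $\gamma=\Omega(1/n)$.

By Lemma 7, for large $n$ we may use $K_j=e^{n(J(\rho_ja)+\xi)}$ in Lemma 3. Also $\rho_j-\sigma_j\le2\varepsilon$ for every $j\le N$, and the prefactor is polynomial in $n$. Hence, for any estimate $W$,

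$$\tfrac1n\ln rank(t)\le\sup_r\big[J(ra)+\tfrac1n\ln W(k_r)\big]+3\xi. \tag{3}$$

Taking $W=F$ proves the first claim.

For the second, fix an integer $M\ge\max(1/\varepsilon,1/\xi)$. Consider all functions

$$W(k)=e^{-nw_{i(k)}},\qquad i(k)=\min\{M,\lfloor M\psi(k)^{1/d}\rfloor\},$$

where $w_0\le\dots\le w_M$ are multiples of $1/M$ in $[0,1]$. Run one search for each, giving them steps in turn. There are at most $(M+1)^{M+1}$ searches.

One of them has $w_i=\lfloor MI(i/M)\rfloor/M$. Its $W$ is an estimate, and

$$\tfrac1n\ln W(k_r)\le-I(\lfloor Mr\rfloor/M)+\xi .$$

For this search the right side of (3) is at most $E(I)+5\xi$. The remaining $\xi$ absorbs the constant factor. ∎

### 5.3 No black-box algorithm does better

A black-box algorithm may evaluate any points it likes, adaptively and with unlimited computation. It succeeds when it evaluates a point of the target set.

**Theorem 10.** For each $\eta\in(0,1)$ there are $\xi>0$, $b$ and $n_0$, depending only on $d$ and $\eta$, with the following property. Let $n\ge n_0$, and let $I$ be the profile of a landscape of order $d$ on $n$ bits, or any $\xi$-admissible profile. Then there is a landscape of order $d$ on $n$ bits such that:

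1. its profile is $\eta$-close to $I$;
2. its cost is $-n$ times its gain, and neighbours differ in cost by at most $b$;
3. if its variables are permuted uniformly at random, every randomised black-box algorithm needs at least $e^{n(E(I)-\eta)}$ expected evaluations, even if it knows everything except the permutation.

Permuting the variables changes neither the cost probabilities nor the joint distribution of neighbouring costs. Full knowledge of these statistics therefore does not help.

The landscape is built from smoothed flat-topped hills, which we call *mesas*. Define

$$\operatorname{sm}(y_1,y_2,y_3)=n^{-1/3}-n^{-1/2}\ln\sum_{i=1}^3e^{-\sqrt n\,y_i}.$$

This function is concave, increasing in each argument, and 1-Lipschitz in the maximum norm. For large $n$,

$$\min_iy_i+\tfrac12n^{-1/3}\le\operatorname{sm}(y)\le\min_iy_i+n^{-1/3}. \tag{4}$$

**Lemma 11 (Mesas).** Let $y_1,y_2,y_3$ be affine functions of $x\in\{-1,1\}^n$. Suppose their constant terms are nonnegative and their other coefficients are at most $B/n$ in absolute value. For $n\ge n_0(B)$, the function $m=\operatorname{sm}(y_1,y_2,y_3)$ satisfies $Pm\ge(1-2/n)m$.

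*Proof of Theorem 10.* Choose an integer $M\ge8/\eta$ so that $J$ varies by at most $\eta/8$ on intervals of length $1/M$. Put $\xi=1/M$. By Lemma 8 we may assume that $I$ is $\xi$-admissible. All error terms below are uniform in $I$.

For $1\le i\le M$ and $z\in\{-1,1\}^n$, put

$$r_i=\frac iM,\qquad a_i=\max\{a(r_i),1/M\},\qquad u(x)=\frac1n\sum_lx_l,\qquad v(x)=\frac1n\sum_lz_lx_l .$$

Then $I(r_i)\le J(a_i)\le I(r_i)+\eta/8$.

*The visible mesas.* For $i<M$ let

$$m_i=\operatorname{sm}(r_iu/a_i,\ r_i,\ 1).$$

These supply the cost probabilities short of the target. They do not depend on $z$.

*The hidden mesa.* If $E(I)\le\eta$, claim 3 is trivial. In that case take $z=(1,\dots,1)$ and $m_M=\operatorname{sm}(u/a_M,u/a_M,1)$.

Otherwise choose $j$ to maximise $J(r_ja_M)-J(a_j)$, and call the maximum $D$. Values $r<1/M$ contribute at most $\eta/8$ to the supremum defining $E(I)$. Rounding the other values down to the grid gives

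$$D\ge E(I)-\eta/4>3\eta/4 .$$

In particular $j<M$. Put $u_*=a_j$, $v_*=r_ja_M$ and $\kappa=u_*/v_*$. Then

$$1/M\le u_*<v_*\le1-1/M,\qquad D=J(v_*)-J(u_*).$$

Draw the signs $z_l$ independently with mean $\kappa$, and condition their sum to equal a most likely value. The conditioning event has probability at least $1/(n+1)$, and on it $\frac1n\sum_lz_l=\kappa+O(1/n)$. Define

$$C=J'(v_*)v_*-J'(u_*)u_*,\qquad \ell=\frac{J'(v_*)v-J'(u_*)u}{C},$$

$$m_M=\operatorname{sm}(r_ju/u_*,\ r_j\ell,\ 1).$$

Convexity gives $C\ge J'(v_*)(v_*-u_*)\ge D$. So Lemma 11 applies to every mesa, with $B$ depending only on $\eta$.

In both cases the first two arguments of $m_M$ have the following properties.

- (i) The function $v/a_M$ is a convex combination of them. In the second case the first argument has weight $J'(u_*)u_*/(J'(v_*)v_*)$.
- (ii) If the $x_l$ are independent with means $a_Mz_l$, each argument has mean $1+O(1/n)$. In the second case this holds because $v$ has mean $v_*/r_j$ and $u$ has mean $u_*/r_j+O(1/n)$.

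*The landscape.* Put

$$G_z=\max\{0,m_1,\dots,m_M\},\qquad g_z=G_z^d,\qquad f_z=-ng_z,\qquad t=-n .$$

The inequality of Lemma 11 is preserved by taking maxima. The inequalities of Jensen and Bernoulli then give

$$Pg_z\ge(1-2/n)^dg_z\ge(1-2d/n)g_z .$$

By (4), $G_z\le1+n^{-1/3}$. A flip changes $G_z$ by at most $2B/n$. This proves the bound on the height and claim 2.

*Its profile.* Let $I'(r)=-\frac1n\ln\pi(G_z\ge r)$. Fix $i$. Let $\mu$ be the product distribution with means $a_i$ if $i<M$, and with means $a_Mz_l$ if $i=M$. Its relative entropy is $\mathrm{KL}(\mu\|\pi)=nJ(a_i)$.

Under $\mu$, the nonconstant arguments of $m_i$ have mean $r_i+O(1/n)$ and variance $O(1/n)$. By (4) and Chebyshev's inequality, $\mu(m_i\ge r_i)=1-O(n^{-1/3})$. In particular the target set is nonempty. The standard inequality $\mu(U)\ln(1/\pi(U))\le\mathrm{KL}(\mu\|\pi)+\ln2$ now gives

$$I'(r_i)\le J(a_i)+o(1)\le I(r_i)+\eta/8+o(1).$$

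Conversely, suppose $G_z(x)\ge r_i$. By (4) and (i), there is $i'\ge i$ such that $u(x)$ or $v(x)$ is at least $(r_i-n^{-1/3})a_{i'}/r_{i'}$. Chernoff's bound gives $\pi(u\ge y)=\pi(v\ge y)\le e^{-nJ(y)}$ for $0\le y\le1$. By a union bound and admissibility,

$$I'(r_i)\ge\min_{i'\ge i}J(a_{i'}r_i/r_{i'})-o(1)\ge I(r_i)-\xi-o(1).$$

So $I$ and $I'$ agree within $\eta$ at every grid point. Both are monotone, and claim 1 follows.

*The target is hidden.* Assume $E(I)>\eta$. Let $G_0=\max\{0,m_1,\dots,m_{M-1}\}$. This function is independent of $z$, and is everywhere less than 1 for large $n$. If $\ell(x)\le1$ then $m_M(x)\le m_j(x)$, so $G_z(x)=G_0(x)$.

For $y=\pm1$ and $0\le c<1$ we have $\ln(1+cy)=J(c)+J'(c)(y-c)$. Therefore

$$\prod_{l=1}^n\frac{1+v_*z_lx_l}{1+u_*x_l}=\exp\big(nD+nC(\ell(x)-1)\big).$$

Fix any $x$. Before the conditioning on $z$, the left side has mean exactly 1, because $\kappa v_*=u_*$. Markov's inequality bounds the probability that $\ell(x)>1$ by $e^{-nD}$. After the conditioning,

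$$\Pr_z\big(G_z(x)\ne G_0(x)\big)\le\beta:=(n+1)e^{-nD}\qquad\text{for every }x. \tag{5}$$

The conditioned $z$ is a uniform permutation of a fixed string. Hence $f_z$ is a fixed landscape with its variables uniformly permuted.

Fix the random choices of an algorithm, and consider the first $T$ points it evaluates on the cost function $-nG_0^d$. By (5), with probability at least $1-T\beta$ it gets the same answers on $f_z$, and so has not succeeded. Its expected number of evaluations is therefore at least

$$\sum_{T\ge0}(1-T\beta)_+\ge\frac1{2\beta}\ge e^{n(E(I)-\eta)}$$

for large $n$. ∎

### 5.4 Consequences

**When an exponential benefit is guaranteed.** For a fixed profile,

$$E(I)<I(1)\iff I(r)>0\text{ for some }r<1 .$$

Splitting the supremum at $r$ gives $E(I)\le\max\{r^2I(1),I(1)-I(r)\}$, which proves one direction. If $I$ vanishes on $[0,1)$, letting $r\to1$ gives $E(I)=I(1)$. So under bounded drift, the exact requirement is that some level strictly short of the target is already exponentially rare.

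**The powers $c_d$ are best possible under bounded drift.** Let $d>1$ and $I(r)=r^{2d}J(a)$. Since $uJ'(u)/J(u)\to2$ as $u\to0$, the ratio $J(u)/u^{2d}$ is decreasing on $(0,a]$ for small $a$. This makes $I$ $\xi$-admissible for every $\xi$. Also $E(I)/I(1)\to c_d$ as $a\to0$. By Theorem 10, the constant $c_d$ in Corollary 6(b) cannot be lowered for any black-box algorithm.

**Quantum search.** Given (5), the hybrid argument of Bennett et al. (1997) bounds the success probability after $T$ quantum queries by $(2T+1)^2\beta$. Thus the order and the profile alone cannot guarantee a quantum query exponent below $E(I)/2$.

## 6 Applying the theory to problem classes

### 6.1 Satisfiability with bounded occurrence

In the MAX-2-SAT class studied by Wallace, each variable occurs in four clauses, so neighbours differ in cost by at most 4. The following result covers every instance of such a class.

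**Corollary 12.** Fix $\theta\in(0,1]$. Suppose neighbouring bit strings differ in cost by at most $b$, and $t\le\bar f-\theta bn$ is attainable. Then

$$rank(t)\le e^{-\theta^3n/2+O(\sqrt{n\ln n})}\,blind(t).$$

*Proof.* The third gain of Section 3.2 has order 1 and height at most $e^2$. For $r=e^{-\theta}$ we have $k_r\le\bar f-\theta bn/2$. The bounded differences inequality (McDiarmid, 1989) gives $F(\bar f-y)\le e^{-2y^2/(nb^2)}$ for $y\ge0$. Hence $\ln blind(k_r)\ge\theta^2n/2$ and $L\ge2\theta^2n$. Both terms of the minimum in Corollary 6(a) are therefore at least $e^{\theta^3n/2}$. ∎

### 6.2 Weighted parity constraints

For a homogeneous polynomial of degree $d$, with the optimum as target, the method of Le Gall and Tamaki with threshold $k_r$ has exponent $\max\{J(r),\ln2-I(r)\}$ in our notation. Splitting the supremum at $r$ shows that $E(I)$ is never larger.

The difference can be substantial. Take $d=3$, a unique optimum, and the normal profile $I(r)=0.66\,r^6$ for $r<1$. Evaluating the two formulas gives about $2^{0.63n}$ steps for the best single threshold and about $2^{0.29n}$ for rank search.

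### 6.3 Travelling salesman problems

**Corollary 13.** There is an absolute $c>0$ such that the following holds for fixed $\theta>0$ and large $n$. On every symmetric $n$-city TSP with edge lengths in $[0,1]$, and for every attainable $t\le\bar f-\theta n$, rank search with 2-opt moves satisfies

$$rank(t)\le e^{-c\theta^2n/\ln n}\,blind(t).$$

*Proof.* A uniform 2-opt move removes each tour edge with probability $2/n$, and inserts each other edge with probability $4/(n(n-3))$. So the landscape is elementary with $\lambda=2(n-1)/(n(n-3))$. Its height is at most $1/\theta$.

Random transpositions satisfy (1) with a constant of order $1/(n\ln n)$ (Lee and Yau, 1998). Regard a function of tours as a function of orderings. Exchanging positions $i<j$ amounts to reversing the segment $[i,j]$ and then the segment $[i+1,j-1]$.

Each reversal is used by at most two exchanges. It either fixes the tour or is a 2-opt move, and each 2-opt move arises from at most two reversals. So the right side of (1) for transpositions is at most 8 times that for 2-opt. We may therefore take $\alpha=\Theta(1/(n\ln n))$ and $d=\Theta(\ln n)$.

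Choose $r$ with $r^d=1/2$. Then $1-r^2=\Theta(1/\ln n)$ and $k_r\le\bar f-\theta n/2$. An exchange changes the cost by at most 4, so concentration for permutations (Maurey, 1979) gives $L\ge\ln blind(k_r)=\Omega(\theta^2n)$. Finally $L\le n\ln n$ and $\Lambda=O(\ln^2n)$, so the error term in Corollary 6(a) is $o(n/\ln n)$. ∎

### 6.4 The drawback of pure descent

Wallace's local blind descent accepts only improving neighbours between blind restarts. It does not attain the exponent $E$, as a version of the jump function of Droste et al. (2002) shows. For small fixed $\theta>0$ let

$$g=\max\big\{0,\ u,\ \operatorname{sm}\big(u/(1-\theta),\ 1-\theta-\theta u,\ 1\big)\big\},\qquad f=-ng,\qquad t=-n .$$

This has order 1 by Lemma 11. By (4), $I(r)\ge J((1-\theta)r)-o(1)$. So its exponent, for large $n$, tends to 0 with $\theta$.

However, for large $n$ the gain strictly decreases in $u$ on a fixed subinterval of $(1-3\theta,1)$. A descent can succeed only from a starting point with $u\ge1-3\theta$. Local blind descent therefore needs at least $e^{nJ(1-3\theta)}$ expected steps, and this exponent tends to $\ln2$.

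## 7 Conclusion

Bounded drift and the cost probabilities suffice to bound the time local search takes on an actual landscape. On bit strings, for fixed order and height at most $n$, they determine the best exponent that any black-box algorithm can guarantee. A search that keeps one current point attains it.

The lower bound concerns the worst case among landscapes with a given order and approximately a given profile. Individual instances may be much easier. The hard landscapes satisfy the drift condition as an inequality and are not exactly elementary. This is unavoidable when only evaluations are counted, since a polynomial of fixed degree can be learned from polynomially many of them. For permutation neighbourhoods we have proven only an upper bound, and the exact exponent remains open.

## Appendix: Proof of Lemmas

### Proof of Lemma 1 (Runs)

Let $Q$ be the substochastic matrix on $S\setminus A$ describing the tosses that do not end the run. Put $\mu(x)=2\pi(x)w(x)$. For $x\ne y$ we have $\mu(x)Q(x,y)=c(x,y)$, which is symmetric. The restart probability at $y$ is $\pi(y)/\mu(y)$. Hence

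$$(\mu Q)(y)=\mu(y)\sum_xQ(y,x)\le\mu(y)-\pi(y).$$

Iterating gives $\sum_{i\ge0}\pi Q^i\le\mu$ on $S\setminus A$. So the expected number of tosses in a run is at most

$$\mu(S\setminus A)\le2\sum_{k>t}\frac{\pi(f=k)}{F(k)}\le2\sum_{k>t}\ln\frac{F(k)}{\pi(f<k)}=2L,$$

where the sums range over attained costs. Runs are independent and identically distributed. Wald's identity gives $rank(t)\le1+2L/q\le(1+2L)/q$.

For $x\notin A$, conditioning on the first toss and multiplying by $\mu(x)$ gives

$$\sum_yc(x,y)(\varphi(x)-\varphi(y))+\pi(x)\varphi(x)=0 .$$

Multiply the left side by $\varphi(x)-1$, which vanishes on $A$, and sum over all $x\in S$. The total is zero. Since $c$ is symmetric and $q=\sum_x\pi(x)\varphi(x)$, this is (2). ∎

### Proof of Lemma 2 (Slow loss of gain)

Bounded drift says that $Pg-g+2\alpha d\,g\ge0$. So $Y_s=\rho_s^{-d}g(X_s)$ is a right-continuous submartingale. It satisfies $Y_0\ge1$, and $Y_s\le R\rho_N^{-d}$ for $s\le N$. Let $\tau=\inf\{s:Y_s<1-\varepsilon\}$. By optional stopping,

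$$1\le\mathbb EY_{\tau\wedge N}\le1-\varepsilon+R\rho_N^{-d}\Pr(\tau>N).$$

Hence $\Pr(\tau>N)\ge\gamma$. ∎

### Proof of Lemma 3 (Reversal)

Let $\mathcal G$ be the event that the conclusion of Lemma 2 holds and that $h_j(X_j)\le K_j$ for every $j$. Then $\Pr(\mathcal G)\ge\gamma/2$.

Let $\nu$ be the number of moves up to time $N$, so that $\mathbb E\nu=N$. Put

$$V=\varphi(X_N)^2+\sum_{\text{moves at times }s\le N}(\varphi(X_{s-})-\varphi(X_s))^2 .$$

The $\nu+1$ numbers squared here add up to $\varphi(X_0)=1$. So $(\nu+1)V\ge1$. By the Cauchy–Schwarz inequality,

$$\frac{\gamma^2}4\le\Big(\mathbb E\big[1_{\mathcal G}\sqrt{(\nu+1)V}\big]\Big)^2\le(N+1)\,\mathbb E[1_{\mathcal G}V]. \tag{6}$$

For $s\ge j$ and every $x$,

$$\Pr\big(h_j(X_j)\le K_j,\ X_s=x\big)\le K_j\pi(x). \tag{7}$$

This holds at $s=j$ by the definition of $h_j$, and it persists because $\pi$ is stationary.

Let $j<N$. On $\mathcal G$, both ends of a move in the time interval $(j,j+1]$ have gain at least $(1-\varepsilon)\rho_{j+1}^d\ge\sigma_j^d$. So both have cost at most $k_{\sigma_j}$. For any two such points,

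$$\pi(x)P(x,y)\le W(k_{\sigma_j})\,c(x,y).$$

Moves from $x$ to $y$ occur at rate $P(x,y)$. By (7) and (2), this interval contributes to $\mathbb E[1_{\mathcal G}V]$ at most

$$K_jW(k_{\sigma_j})\sum_{x,y}c(x,y)(\varphi(x)-\varphi(y))^2\le2qK_jW(k_{\sigma_j}).$$

The term $\varphi(X_N)^2$ contributes at most $K_N\sum_x\pi(x)\varphi(x)^2\le qK_N$. Here $W(k_{\sigma_N})=1$, because $k_0$ is the worst cost. Therefore

$$\mathbb E[1_{\mathcal G}V]\le2q(N+1)\max_jK_jW(k_{\sigma_j}).$$

Combining this with (6) and Lemma 1 proves the claim. ∎

### Proof of Lemma 4 (Spreading)

For a reversible chain, (1) implies hypercontractivity (Gross, 1975; Bakry, 1994; Diaconis and Saloff-Coste, 1996). That is, for every $\theta>0$ and every function $h$, with norms in $L^p(\pi)$,

$$\|e^{s(P-\mathrm{Id})}h\|_{1+\theta}\le\|h\|_{1+\theta e^{-4\alpha s}} .$$

We have $h_s=e^{s(P-\mathrm{Id})}h_0$ and $h_0=1_A/\pi(A)$. Since $\|h_0\|_p\le e^{(p-1)L}$ for $p\ge1$,

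$$\mathbb E\,h_s(X_s)^\theta=\|h_s\|_{1+\theta}^{1+\theta}\le e^{\theta\rho_s^2L+\theta^2L}.$$

Apply Markov's inequality with $\theta=\sqrt{\ln(1/\delta)/L}$. ∎

### Proof of Lemma 7 (Spreading on bit strings)

Write $\rho=\rho_s$ and $h=h_s$. Given $X_0$, the point $X_s$ is obtained by flipping each bit independently with probability $(1-\rho)/2$. Let $\mu T$ denote the image of a distribution $\mu$ under this noise. Mrs. Gerber's lemma (Wyner and Ziv, 1973) states that

$$\mathrm{KL}(\mu\|\pi)=nJ(a')\quad\Longrightarrow\quad\mathrm{KL}(\mu T\|\pi)\le nJ(\rho a').$$

Choose $\rho_*\in(0,1)$ so that $J$ varies by at most $\xi$ on intervals of length $1-\rho_*$. If $\rho\ge\rho_*$, the event in the lemma is empty, because $h\le e^{nJ(a)}$. So assume $\rho<\rho_*$.

Let $A'$ be the set of $x\in A$ for which

$$\mathbb E[\ln h(X_s)\mid X_0=x]>n(J(\rho a)+\xi/2).$$

Suppose $A'$ is nonempty. Write $\pi(A')=e^{-nJ(a')}$, so that $a'\ge a$, and let $\mu$ be uniform on $A'$. Since $\mathbb E_\pi h=1$, Gibbs' inequality gives

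$$n(J(\rho a)+\xi/2)<\mathbb E_{\mu T}\ln h\le\mathrm{KL}(\mu T\|\pi)\le nJ(\rho a').$$

Because $\rho J'(\rho u)\le J'(u)$, we obtain $J(a')-J(a)\ge J(\rho a')-J(\rho a)>\xi/2$. Thus $\Pr(X_0\in A')\le e^{-n\xi/2}$.

Changing one bit changes $\ln h$ by at most $B=\ln\frac{1+\rho_*}{1-\rho_*}$. Given $X_0=x\in A\setminus A'$, the bounded differences inequality bounds the probability of the event by $\exp(-n\xi^2/(2B^2))$. Adding the two bounds proves the lemma. ∎

### Proof of Lemma 8 (Admissibility)

Choose $\varepsilon\in(0,1)$ so that $J$ varies by at most $\xi/3$ on intervals of length $\varepsilon$. Put $\theta=r/r'$ and $a'=a(r')$. If $\theta\ge1-\varepsilon$, then $I(r)\le J(a')\le J(\theta a')+\xi$.

Otherwise choose $s$ with $\rho_s=\theta/(1-\varepsilon)$, so that $0\le\rho_s-\theta\le\varepsilon$. Start the escape walk uniformly in $\{g\ge(r')^d\}$, and apply Lemma 2 to the gain $g/(r')^d$. With probability at least $\varepsilon\xi^d/n$,

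$$g(X_s)\ge(1-\varepsilon)(\rho_sr')^d\ge r^d .$$

By Lemma 7, for large $n$ at least half of this probability remains when we also require $h_s(X_s)\le e^{n(J(\rho_sa')+\xi/3)}$. Hence

$$\frac{\varepsilon\xi^d}{2n}\le\pi(g\ge r^d)\,e^{n(J(\theta a')+2\xi/3)} .$$

Taking logarithms proves the claim for large $n$. ∎

### Proof of Lemma 11 (Mesas)

Write $y=y(x)$, and let $y^0\ge0$ be the vector of constant terms. A random flip changes $y$ by a vector $\Delta$ with

$$\|\Delta\|_\infty\le2B/n,\qquad\mathbb E\Delta=-\tfrac2n(y-y^0).$$

The second derivative of $\operatorname{sm}$ in direction $\Delta$ is $-\sqrt n$ times a variance of the coordinates of $\Delta$. It is therefore at least $-\sqrt n\,\|\Delta\|_\infty^2$. Taylor's theorem gives

$$Pm(x)\ge m(x)-\tfrac2n\langle\nabla\!\operatorname{sm}(y),\,y-y^0\rangle-2B^2n^{-3/2}.$$

By concavity and (4),

$$\langle\nabla\!\operatorname{sm}(y),\,y-y^0\rangle\le\operatorname{sm}(y)-\operatorname{sm}(y^0)\le m(x)-\tfrac12n^{-1/3}.$$

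Hence $Pm(x)\ge(1-2/n)m(x)+n^{-4/3}-2B^2n^{-3/2}$. The last two terms have a nonnegative sum for large $n$. ∎
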